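# Convex Nondifferentiable Minimization with Errors: Optimal Accuracy and Sharp Thresholds for Faulty Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function $f$ on $R^n$ is to be minimized from inexact values and subgradients. The answers obey known tolerances $\varepsilon_k\downarrow\delta$, except on an unknown set of calls of upper density at most $\rho$, where they are arbitrary. For $\rho<1/2$, the best limiting error in $f$ that a deterministic algorithm can guarantee is shown to be exactly $n\delta/(n+1)$. For $\rho=1/2$ no guarantee is possible. When the tolerances decay geometrically and $f$ has a minimizer, R-linear convergence of the function values can be guaranteed if and only if $\rho<1/(n+1)$. Under the same assumptions, the best deterministic rate for $1/(n+1)\le\rho<1/2$ is polynomial, with an exponent between two positive constants that depend only on $n$. Rates are counted in oracle calls, not in arithmetic operations.

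## 1. Introduction

We are concerned with the problem

$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$

where $f:R^n\to R$ is convex, possibly nondifferentiable, and known only through an oracle. Put $f^*=\inf f$. Bundle methods [1] and the $\mathcal{VU}$-algorithm [2] solve (1.1) from exact values and subgradients.

Lu, Pang, Shen and Liang [3] adapted the $\mathcal{VU}$-algorithm to an oracle whose answer $(\tilde f_k,g_k)$ at a point $x_k$ satisfies

$$\tilde f_k\ge f(x_k)-\varepsilon_k,\qquad f(y)\ge\tilde f_k+\langle g_k,y-x_k\rangle\quad\forall y\in R^n.\tag{1.2}$$

They reduce the tolerance by a fixed factor at each outer iteration. Their main result [3, Theorem 3.8] states that every cluster point of the iterates is a minimizer, provided that $f$ is bounded below and the proximal parameters are bounded. It gives no rate. When the errors are merely bounded by $\delta$, inexact bundle methods reach the accuracy $f^*+\delta$ in the limit, without knowing $\delta$ [4, 5]. For general convex functions, even an exact oracle allows only a linear worst-case rate [6]. Superlinear results such as [2, 7, 8] require further structure.

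These methods trust every answer. Consider, however, a Lagrangian dual function $f(x)=\max_{\xi\in P}\{q(\xi)+\langle x,h(\xi)\rangle\}$. A feasible $\varepsilon_k$-optimal $\xi$ yields (1.2). An inner solver that stops too early violates the first inequality, and one that returns an infeasible $\xi$ may violate the second. One such answer can be fatal: the algorithm of [3] stops at its starting point if the first reported subgradient is zero.

We therefore weaken the hypothesis. From now on $k$ counts oracle calls, and $\varepsilon_k$ is a known nonincreasing sequence with limit $\delta\ge0$. A call is *reliable* if (1.2) holds, and is a *fault* otherwise. Faults are not announced, and all answers may depend on the whole history. With $\Phi(k)$ the number of faults among the first $k$ calls, we assume only that

$$\limsup_{k\to\infty}\Phi(k)/k\le\rho.\tag{1.3}$$

An algorithm, deterministic unless stated otherwise, names an approximate solution $p_k$ after the $k$th call. We prove the following.

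1. If $\rho<1/2$, one algorithm achieves $\limsup f(p_k)\le f^*+\frac n{n+1}\delta$ for every convex $f$ (Theorem 2.3). For $\delta=0$ this gives the cluster point conclusion of [3] under (1.3). For $\delta>0$ it improves the bound $f^*+\delta$ even without faults, by using the known tolerances. Neither $n/(n+1)$ nor $1/2$ can be improved (Theorem 4.1).
2. Let $f$ have a minimizer and let $\varepsilon_k$ decay geometrically. For a known $\rho<1/(n+1)$, the values $f(p_k)$ can be made to converge R-linearly (Theorem 3.4). For every $\rho<1/2$, the rate $O(k^{-a_n})$ is attainable, where $a_n>0$ depends only on $n$ (Theorem 3.7).
3. Already at $\rho=1/(n+1)$, no algorithm guarantees the rate $o(k^{-b_n})$, where $b_n=4\ln(4n)/\ln(1+1/n)$, even if all reliable answers are exact (Theorem 4.3). Randomization does not restore linear convergence (Theorem 4.4).

Thus for $n\ge2$ the best rate jumps from linear to polynomial at $\rho=1/(n+1)$, and stays polynomial until convergence is lost at $\rho=1/2$. We do not determine the exact polynomial exponent. Our algorithms are not $\mathcal{VU}$-methods, and their arithmetic cost may be exponential in $n$.

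Corrupted subgradients have been studied before. Turan et al. [9] obtain a sublinear rate under an acute angle condition, for independent corruptions whose probability is below a threshold depending on $f$. Paes Leme, Podimata and Schneider [10] use density updates to bound the regret by the total corruption plus a logarithmic term, up to constants. This bound does not give convergence when the corruption grows linearly. Gösgens and Van Parys [11] treat subgradient methods with a corruption budget. For $n=1$ our problem is close to searching with lies, where weighting of candidates, repetition of questions and the threshold $1/2$ are classical [12–15].

We use these devices and three other known ideas. Multiplicative weights were combined with a Carathéodory-type argument in [16], to learn half-spaces from unreliable feedback. Selecting a point in the convex hull of an unknown reliable subset is standard in Byzantine agreement [17]. Shallow cuts from function values go back to [6]. As far as we know, the constant $n/(n+1)$ and the transition at $1/(n+1)$ for $n\ge2$ are new.

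Section 2 presents a conceptual algorithm with the optimal limiting accuracy. Section 3 introduces a cutting subroutine and then the algorithms with linear and polynomial rates. Section 4 gives the examples that prove sharpness.

Throughout, $B_R$ is the closed Euclidean ball of radius $R$ about the origin. In each algorithm, $p_k$ is the latest output available after call $k$, and is $0$ before the first output.

## 2. A Conceptual Algorithm with Optimal Accuracy

### 2.1. Selecting a Point from Approximate Values

Choosing the point with the least reported value may lose the whole tolerance. A suitable convex combination loses less. The argument is akin to the proof, by Helly's theorem, that a convex body has Minkowski asymmetry at most $n$.

Let $Y\subset R^n$ be finite and nonempty, let $\varphi:Y\to R$, and let $\varepsilon\ge0$. For $y\in Y$, let $C_y$ be the set of points $\sum_{z\in Y}\pi_zz$, where $\pi$ is a probability vector satisfying

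$$\sum_{z\ne y}\pi_z\big(\varphi(z)+\varepsilon-\varphi(y)\big)\le\frac{n\varepsilon}{n+1}.\tag{2.1}$$

**Lemma 2.1.** *The sets $C_y$, $y\in Y$, have a common point. If $p$ is such a point and $f$ is convex with $\varphi\le f\le\varphi+\varepsilon$ on $Y$, then*

$$f(p)\le\min_Yf+\frac{n\varepsilon}{n+1}.$$

*Proof.* Let $Y'\subset Y$ be nonempty with at most $n+1$ elements. For $y,z\in Y'$ put $M_{yy}=0$, and $M_{yz}=\varphi(z)+\varepsilon-\varphi(y)$ if $z\ne y$. Every probability vector $q$ on $Y'$ satisfies

$$\min_z\sum_yq_yM_{yz}\le q^TMq=\varepsilon(1-\|q\|^2)\le\frac{n\varepsilon}{n+1}.$$

By the minimax theorem, one probability vector $\pi$ on $Y'$ satisfies (2.1) for all $y\in Y'$. Hence the convex sets $C_y$, $y\in Y'$, intersect, and Helly's theorem gives the first assertion.

Now fix $y\in Y$ and represent $p$ by a vector $\pi$ satisfying (2.1). Convexity gives $f(p)-f(y)\le\sum_{z\ne y}\pi_z(f(z)-f(y))$, which is at most the left side of (2.1). □

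A common point is found by a linear program, with one vector $\pi$ for each $y$.

### 2.2. The Algorithm Frame and Its Convergence

The *median* of $T$ numbers means the $\lceil T/2\rceil$th smallest. Suppose that $x$ is queried $T$ times with tolerances at most $\varepsilon$, and that fewer than half of these calls are faults. Then

$$\text{the median of the reported values lies in }[f(x)-\varepsilon,\,f(x)].\tag{2.2}$$

**Algorithm 2.2.** Divide the calls into consecutive blocks of lengths $1!,2!,3!,\dots$. For $j=1,2,\dots$ perform the following steps.

*Step 1.* Let $\varepsilon$ be the tolerance of the next call. Choose a finite set $Y_j$ such that every point of $B_j$ is within $1/j$ of $Y_j$.

*Step 2.* Spend one block on each $y\in Y_j$, and let $\varphi(y)$ be the median of the reported values.

*Step 3.* Output a point given by Lemma 2.1.

**Theorem 2.3.** *Let $f:R^n\to R$ be convex, and assume (1.3) with $\rho<1/2$. Then Algorithm 2.2 satisfies*

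$$\limsup_{k\to\infty}f(p_k)\le f^*+\frac n{n+1}\,\delta.$$

*If $\delta=0$, then $f(p_k)\to f^*$ and every cluster point of $\{p_k\}$ minimizes $f$.*

*Proof.* Since $(1!+\dots+i!)/i!\to1$, fewer than half of the calls in block $i$ are faults when $i$ is large. By (2.2) and Lemma 2.1, the $j$th output $p$ satisfies $f(p)\le\min_{Y_j}f+n\varepsilon/(n+1)$ for large $j$. Here $\varepsilon\to\delta$, and $\min_{Y_j}f\to f^*$ by continuity, also when $f^*=-\infty$. The assertion on cluster points follows from continuity. □

*Remark 2.4.* If $\delta=0$ and minimizers exist, the whole sequence can be made to converge to the minimizer $\bar x$ of least norm. In Step 3, add $\lambda_j\|y\|^2$ to $\varphi(y)$, where $\lambda_j=(\varepsilon+1/j)^{1/2}$. For large $j$, Lemma 2.1 applied to $f+\lambda_j\|\cdot\|^2$ gives

$$f(p)+\lambda_j\|p\|^2\le f^*+\lambda_j\|\bar x\|^2+O(\lambda_j^2).$$

Thus $f(p_k)\to f^*$ and $\limsup\|p_k\|\le\|\bar x\|$, which forces $p_k\to\bar x$.

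## 3. Cutting-Plane Algorithms with Faulty Data

Algorithm 2.2 is exhaustive, and we claim no rate for it. To obtain rates we now localize the solution by cuts.

### 3.1. A Weighted Cutting Subroutine

By Rado's theorem [18], every nonzero finite Borel measure on $R^n$ has a *centerpoint*. This is a point such that each closed half-space containing it carries at least the fraction $1/(n+1)$ of the total mass.

Fix $\gamma\in(0,1)$ and put

$$\theta=\frac{1-\gamma}{n+1},\qquad A=\frac{n(n+1)}\gamma.$$

The subroutine on $B_R$ maintains a measure $\mu$, initially the uniform probability measure on $B_R$. Its *trial point* $x$ is a centerpoint of $\mu$, which necessarily lies in $B_R$. To *cut with* a vector $g$ means to multiply $\mu$ by $1-\gamma$ on

$$H=\{y\mid\langle g,y-x\rangle\ge0\}.$$

If $g=0$, then $H=R^n$. The cut *hits* a set $D$ if $H\cap D\ne\emptyset$.

**Lemma 3.1.** *Let $D\subset B_R$ be a closed ball of radius $\kappa R>0$.*

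(i) *At least $\theta(S-A\ln(1/\kappa))$ of the first $S$ cuts hit $D$.*

(ii) *If a cut comes from a reliable call at the trial point and hits $D$, then the reported value is at most $\max_Df$.*

*Proof.* (i) Let $h$ be the number of hits. Each cut removes at least the fraction $\gamma/(n+1)$ of the mass, so

$$\kappa^n(1-\gamma)^h\le\mu(D)\le\mu(R^n)\le e^{-\gamma S/(n+1)}.$$

Take logarithms and use $-\ln(1-\gamma)\le\gamma/(1-\gamma)$.

(ii) For $y\in H\cap D$, (1.2) gives $\tilde f_k\le f(y)$. □

### 3.2. The Algorithm for $\rho<1/(n+1)$ and Its Convergence Analysis

By Lemma 3.1, a positive fraction of the reported values are both reliable and nearly optimal. Near the threshold, the faults may far outnumber them. We therefore extract a short list of estimates of the optimal value and test each one separately.

**Algorithm 3.2.** Given $\rho<1/(n+1)$, choose an integer $J>4/(1-(n+1)\rho)$ and put $\gamma=1/J$. Divide the calls into consecutive *phases* of lengths $J,J^2,J^3,\dots$. Repeat the following *cycle*, which consists of $2J+1$ phases.

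*Step 0.* Let $T$ be the length of the next phase and $\varepsilon$ the tolerance of the next call. Put

$$\eta=e^{-\gamma T/(2A)},\qquad m=\lceil\gamma\theta T\rceil.$$

*Step 1 (search).* Start the subroutine on $B_T$. For one phase, query the trial point and cut with $g_k$. For $j=1,\dots,J$, let $w_j$ be the $(jm)$th smallest reported value, and put $v_j=w_j+\varepsilon+\eta$.

*Step 2 (level tests).* For each $j$, restart the subroutine on $B_T$ and query its trial points for one phase. If $\tilde f_k>v_j$, cut with $g_k$. Otherwise record $x_k$ and leave $\mu$ unchanged. Let $z_j$ be a centerpoint of the points recorded in this phase, counted with multiplicity, or $0$ if there are none.

*Step 3 (selection).* For each $j$, query $z_j$ for one phase. Output a point $z_j$ whose median reported value is least.

Step 1 is well defined because $Jm\le T$. Indeed, $m=1$ when $T=J$, and $Jm\le\theta T+J\le T$ when $T\ge J^2$.

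Write $f_T^*=\min_{B_T}f$.

**Lemma 3.3.** *Suppose that a cycle has the following two properties.*

(a) *Each of its phases contains at most $(1-2\gamma)\theta T'$ faults, where $T'$ is the length of that phase.*

(b) *$B_T$ contains a closed ball $D$ of radius $\eta^2T$ on which $f\le f_T^*+\eta$.*

*Then its output $p$ satisfies $f(p)\le f_T^*+3\varepsilon+2\eta$.*

*Proof.* We apply Lemma 3.1 with $\kappa=\eta^2$, so that $A\ln(1/\kappa)=\gamma T$.

In Step 1, at least $(1-\gamma)\theta T$ cuts hit $D$. By (a), at least $m$ of them are reliable. By (1.2) and Lemma 3.1(ii), their reported values lie in

$$I=[f_T^*-\varepsilon,\ f_T^*+\eta].$$

Every value below $I$ comes from a fault, so the number $\ell$ of such values is at most $(1-2\gamma)\theta T\le(J-2)m$. In increasing order, the values in positions $\ell+1,\dots,\ell+m$ belong to $I$. One of these positions is $jm$ with $1\le j\le J$. For this $j$,

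$$f_T^*+\eta\le v_j\le f_T^*+\varepsilon+2\eta.\tag{3.1}$$

Consider the level test for $v_j$. Let its length be $T'\ge T$, with $S$ cuts and $N=T'-S$ recorded points. By (3.1) and Lemma 3.1(ii), no reliable cut hits $D$. Hence at least $\theta(S-\gamma T')$ of the cuts come from faults. The number of faults among the recorded calls is therefore at most

$$(1-2\gamma)\theta T'-\theta(S-\gamma T')=\theta(N-\gamma T').$$

It follows that $N>0$ and that fewer than $N/(n+1)$ recorded calls are faults.

Every closed half-space containing $z_j$ thus contains a point recorded at a reliable call. By separation, $z_j$ lies in the convex hull of these points. Each of them satisfies $f\le v_j+\varepsilon$, so $f(z_j)\le v_j+\varepsilon$.

Finally, $\theta<1/2$, so (2.2) applies in Step 3. It gives $f(p)\le f(z_j)+\varepsilon\le v_j+2\varepsilon$, and (3.1) completes the proof. □

**Theorem 3.4.** *Let $f:R^n\to R$ be convex, and assume (1.3) with the number $\rho<1/(n+1)$ used in Algorithm 3.2. Put $\beta=J^{-(4J+3)}$. For all sufficiently large $k$,*

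$$f(p_k)\le\min_{\|x\|\le\beta k}f(x)+3\varepsilon_{\lceil\beta k\rceil}+2\exp\Big(-\frac{\beta k}{2J^2n(n+1)}\Big).\tag{3.2}$$

*In particular, $f(p_k)\to f^*$ if $\delta=0$. The convergence is R-linear if $f$ has a minimizer and $\varepsilon_k=O(\tau^k)$ for some $\tau\in(0,1)$.*

*Proof.* The choice of $J$ gives $\Phi(k)\le(1-4\gamma)k/(n+1)$ for large $k$. A phase of length $T'$ ends before call $T'/(1-\gamma)$. Since $1-4\gamma\le(1-2\gamma)(1-\gamma)^2$, property (a) holds in all late cycles.

To check (b), let $y$ minimize $f$ on $B_T$, and put $r=\eta^2T$, which is at most $1$ for large $T$. The ball $D=(1-r)y+rB_1$ lies in $B_T$, and convexity gives

$$\max_Df\le f_T^*+r\big(\max_{B_1}f-f_T^*\big).$$

An affine minorant of $f$ shows that the bracket is $O(T)$. As $\eta T^2\to0$, property (b) holds in all late cycles.

Now let $T$ belong to the last cycle completed by call $k$. The next cycle ends before call $J^{4J+2}T$, so $T/J>\beta k$. For large $k$, the completed cycle was preceded by a phase of length $T/J$, so its tolerance satisfies $\varepsilon\le\varepsilon_{\lceil\beta k\rceil}$. Lemma 3.3 now gives (3.2), and the remaining assertions follow from it. □

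### 3.3. The Algorithm for $\rho<1/2$ and Its Convergence Analysis

For larger densities we verify each function value by repetition. Keeping account of the faults already exposed makes the exponent of the rate independent of $\rho$.

The *evaluation subroutine* keeps a counter $F$, which is initially $0$ and is retained between evaluations. To evaluate $f$ at $x$, let $\varepsilon$ be the tolerance of the next call, and query $x$ repeatedly. After $m$ repetitions, let $c$ be the largest number of these $m$ reported values that lie in one closed interval of length $\varepsilon$. Stop as soon as

$$c>k/2-F,\tag{3.3}$$

where $k$ is the total number of calls so far. Return one of these $c$ values, and increase $F$ by $m-c$.

**Lemma 3.5.** *Assume (1.3) with $\rho<1/2$, and let all calls be made through the evaluation subroutine. Then every evaluation terminates, and all but finitely many return a value within $2\varepsilon$ of $f(x)$. If the $i$th evaluation ends at call $k_i$, then $k_i=O(2^i)$ and $k_i/i\to\infty$.*

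*Proof.* Fix $\rho'\in(\rho,1/2)$, so that $\Phi(k)\le\rho'k$ for large $k$. The reliable values of an evaluation lie in $[f(x)-\varepsilon,f(x)]$, so the evaluation contains at least $m-c$ faults. Hence $F$ never exceeds the number of faults in completed evaluations.

For large $m$ we have $c\ge m-\rho'k>k/2$, because $k-m$ is fixed during an evaluation. This proves termination.

A late evaluation contains at most $\rho'k-F$ faults, which is less than $c$ by (3.3). One of the $c$ values is therefore reliable, and the error bound follows.

Let $s_i$ be the value of $k/2-F$ after the $i$th evaluation and its update of $F$, with $s_0=0$. Then $s_i=s_{i-1}+c-m/2$. If $m=1$, this equals $s_{i-1}+1/2$. If $m\ge2$, the test (3.3) failed one call earlier, so $c\le s_{i-1}+(m-1)/2+1$. In both cases

$$s_i\le2\max\{s_{i-1},0\}+\tfrac12.$$

Thus $s_i\le2^i$. Since $s_i\ge(1/2-\rho')k_i$ for large $i$, we obtain $k_i=O(2^i)$.

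Finally, (3.3) gives $k_i-k_{i-1}\ge c>(1/2-\rho')k_i$ for large $i$. These increments tend to infinity, so $k_i/i\to\infty$. □

Put $a=1/(4n)$. Fix a finite subset $Z$ of the sphere $\|z\|=a$ whose convex hull contains $B_{a\sqrt{1-a^2}}$. We use the standard shallow cut estimate [19, Section 3.3]: there is $q=q(n)\in(0,1)$ such that, for each unit vector $e$, the set $\{y\in B_1\mid\langle e,y\rangle\le2a\}$ lies in an ellipsoid of volume $q\operatorname{vol}B_1$. For $n=1$ one may take $q=3/4$.

**Algorithm 3.6.** For $M=1,2,4,\dots$ perform the following *run*.

*Step 0.* Set $E=B_M$.

*Step 1.* Write $E=G(B_1)$ with $G$ an affine bijection. Evaluate $f$ at $G(z)$ for every $z\in Z$. Let $z=ae$ have the largest returned value.

*Step 2.* Replace $E$ by an ellipsoid of volume $q\operatorname{vol}E$ containing $G(\{y\in B_1\mid\langle e,y\rangle\le2a\})$. Return to Step 1 until $M$ replacements have been made.

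*Step 3.* Output a point evaluated in this run whose returned value is least.

**Theorem 3.7.** *Let the convex function $f:R^n\to R$ have a minimizer. Assume (1.3) with $\rho<1/2$, and let $\varepsilon_k=O(\tau^k)$ for some $\tau\in(0,1)$. Then Algorithm 3.6, which does not use $\rho$, satisfies*

$$f(p_k)-f^*=O(k^{-a_n}),\qquad a_n=\frac{\log_2(1/q)}{8n|Z|}.$$

*The exponent depends only on $n$. The implied constant may depend on $f$, the tolerances and the answers.*

*Proof.* Consider a late run, and let $\varepsilon$ be the tolerance of its first call. By Lemma 3.5, all its returned values have error at most $2\varepsilon$.

Let $z=ae$ be chosen in Step 1, and let $y\in B_1$ satisfy $\langle e,y\rangle>2a$. Then $\|y-z\|\le1$ and $\langle z,y-z\rangle\ge a^2$. Hence $w=z-a^2(y-z)$ satisfies $\|w\|^2\le a^2-a^4$, and so lies in the convex hull of $Z$. Therefore $f(G(w))\le f(G(z))+4\varepsilon$. Since $z=(w+a^2y)/(1+a^2)$, convexity yields

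$$f(G(z))\le f(G(y))+4\varepsilon/a^2.\tag{3.4}$$

Let $D$ be the closed ball of radius $2Mq^{M/n}$ about a fixed minimizer. For large $M$ it lies in $B_M$, and its volume exceeds that of the last ellipsoid. Some point of $D$ is therefore discarded during the run, and (3.4) applies to it. With $L$ a Lipschitz constant of $f$ near the minimizer, the output $p$ satisfies

$$f(p)-f^*\le2LMq^{M/n}+(64n^2+4)\varepsilon.$$

The run starts after $(M-1)|Z|$ evaluations. As $k_i/i\to\infty$, the number $\varepsilon$ decays faster than any exponential in $M$. Thus $f(p)-f^*\le q^{M/(2n)}$ for large $M$.

The next run is complete after fewer than $4M|Z|$ evaluations in total. Hence $k=O(2^{4M|Z|})$ as long as $p$ is the latest output, and the assertion follows. □

## 4. Examples Showing Sharpness

Let $u_0,\dots,u_n$ be unit vectors forming a regular simplex. Then $\sum_ju_j=0$ and $\langle u_i,u_j\rangle=-1/n$ for $i\ne j$. The simplex has inradius $1/n$, so

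$$\|x\|/n\le\max_j\langle u_j,x\rangle\le\|x\|.\tag{4.1}$$

**Theorem 4.1.** *For every algorithm, the following hold.*

(i) *There are a convex function with a minimizer and an oracle without faults for which $\limsup f(p_k)\ge f^*+n\delta/(n+1)$.*

(ii) *For every $C>0$ there are a convex function with a minimizer and an oracle with $\Phi(k)\le\lceil k/2\rceil$ for which $\limsup f(p_k)\ge f^*+C$.*

*Proof.* (i) Let $\beta_j(x)=(1+n\langle u_j,x\rangle)/(n+1)$ be the barycentric coordinates of $x$, and put

$$\psi=\delta\max\{0,-\beta_0,\dots,-\beta_n\},\qquad f^{(j)}=\max\{\psi,\ \delta(1-\beta_j)\}.$$

Then $\psi\le f^{(j)}\le\psi+\delta$, so exact answers for $\psi$ satisfy (1.2) for every $f^{(j)}$. Each $f^{(j)}$ attains its minimum $0$ at $u_j$. On the other hand, $\sum_jf^{(j)}\ge\delta\sum_j(1-\beta_j)=n\delta$ everywhere. Hence some $j$ satisfies $f^{(j)}(p_k)\ge n\delta/(n+1)$ infinitely often.

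(ii) Answer exactly for $\|x-Cu_0\|$ at odd calls and for $\|x+Cu_0\|$ at even calls. Both functions have minimum $0$, and their sum is at least $2C$ everywhere. One of them is therefore at least $C$ at infinitely many $p_k$. □

For the threshold $1/(n+1)$ we nest infinitely many simplices. Put $\lambda=1/(4n)$. Given indices $i_0,i_1,\dots\in\{0,\dots,n\}$, define $c_0=0$, $v_0=0$ and

$$c_{s+1}=c_s+\lambda^{s+1}u_{i_s},\qquad v_{s+1}=v_s-2\lambda^{2s+2},$$

$$\ell_{s,j}(x)=v_s+\lambda^s\langle u_j,x-c_s\rangle,\qquad f=\sup\{\ell_{s,j}\mid s\ge0,\ j\ne i_s\}.$$

The oracle works in stages $s=0,1,\dots$. In stage $s$ it considers the pieces $\ell_{t,j}$ with $t<s$ and $j\ne i_t$, together with all $n+1$ pieces $\ell_{s,j}$. It reports the value and gradient of a piece that is largest at the query point, breaking ties by a fixed rule. If this piece is $\ell_{s,j}$, the call has *type* $j$. The answers in stage $s$ depend only on the query and on $i_0,\dots,i_{s-1}$.

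**Lemma 4.2.** *For every choice of the indices, the following hold.*

(i) *The function $f$ is convex and $1$-Lipschitz, and has a minimizer in $B_1$.*

(ii) *Every answer in stage $s$ that is not of type $i_s$ is exact for $f$.*

(iii) *If $\max_j\ell_{s,j}(p)$ is attained at some $j\ne i_s$, then $f(p)-f^*\ge2\lambda^{2s+2}$.*

*Proof.* Put $\varphi_s=\max_j\ell_{s,j}$. By (4.1),

$$\varphi_{s+1}(x)\le v_{s+1}+\lambda^{s+1}\big(\|x-c_s\|+\lambda^{s+1}\big)\le v_s+\lambda^s\|x-c_s\|/n\le\varphi_s(x).$$

Hence $f$ is at most the maximum of the pieces considered in stage $s$. In particular, $f$ is finite, convex and $1$-Lipschitz. A reported piece other than $\ell_{s,i_s}$ is a minorant of $f$ that is at least $f$ at the query point. This proves (ii).

Let $c_\infty=\lim c_s\in B_1$ and $v_\infty=\lim v_s$. Since $\lambda\le1/4$, for $j\ne i_s$ we have

$$\ell_{s,j}(c_\infty)\le v_s-\lambda^{2s+2}\Big(4-\frac1{1-\lambda}\Big)\le v_s-\frac{2\lambda^{2s+2}}{1-\lambda^2}=v_\infty.$$

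So $f(c_\infty)\le v_\infty$. Also $\ell_{s,j}(x)\to v_\infty$ as $s\to\infty$ for each $x$, so $f\ge v_\infty$ everywhere. This proves (i), with $f^*=v_\infty$.

In case (iii), $f(p)\ge\varphi_s(p)\ge v_s\ge v_\infty+2\lambda^{2s+2}$. □

To exclude one value of $i_s$, an algorithm must provoke more than the average share of answers of that type. Some other type then receives less than its share, which enlarges the oracle's reserve of faults for later stages.

**Theorem 4.3.** *Let $b_n=4\ln(4n)/\ln(1+1/n)$. For every deterministic algorithm there are a $1$-Lipschitz convex function with a minimizer in $B_1$ and an oracle with the following properties. For every $k$, fewer than $1+k/(n+1)$ of the first $k$ answers fail to be exact. Nevertheless,*

$$f(p_k)-f^*\ge k^{-b_n}\quad\text{for infinitely many }k.$$

*Proof.* We choose the indices while the algorithm runs. All calls take place in even stages. A call in stage $s$ is *charged* if it has type $i_s$. By Lemma 4.2(ii), all other calls are exact.

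Suppose that stage $2m$ starts after $N_m$ calls, of which $K_m$ are charged, and put

$$\sigma_m=1+\frac{N_m}{n+1}-K_m.$$

Thus $\sigma_0=1$. After $t$ calls of the stage, let $t_j$ be the number of its calls of type $j$. End the stage as soon as

$$t_j\ge\sigma_m+\frac t{n+1}\quad\text{for some }j.\tag{4.2}$$

At every earlier call $k=N_m+t$ of the stage, fewer than $1+k/(n+1)$ calls are charged in total, whichever index $i_{2m}$ is chosen later.

Suppose that the stage never ends. Some index $j$ attains $\max_i\ell_{2m,i}(p_k)$ for infinitely many $k$. Choose $i_{2m}\ne j$ and the later indices arbitrarily. By Lemma 4.2(iii), the error then exceeds a positive constant infinitely often, and the theorem holds.

Suppose instead that the stage ends, with $j$ as in (4.2). Choose $i_{2m}=i\ne j$ with $t_i$ least. Then

$$t_i\le\frac{t-t_j}n\le\frac t{n+1}-\frac{\sigma_m}n.$$

So the bound on charged calls also holds at the last call of the stage, and

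$$\sigma_{m+1}=\sigma_m+\frac t{n+1}-t_i\ge\Big(1+\frac1n\Big)\sigma_m.$$

Moreover, (4.2) and $t\ge t_j$ give $t\ge(1+1/n)\sigma_m$. By induction,

$$N_{m+1}\ge(1+1/n)^{m+1}.$$

Put $k=N_{m+1}$. Before the next call, choose $i_{2m+1}$ different from an index attaining $\max_i\ell_{2m+1,i}(p_k)$, and pass to stage $2m+2$. Lemma 4.2(iii) gives

$$f(p_k)-f^*\ge2(4n)^{-4(m+1)}\ge k^{-b_n}.\tag{4.3}$$

If every stage ends, (4.3) holds for infinitely many $k$. □

**Theorem 4.4.** *For every randomized algorithm there are a fixed $1$-Lipschitz convex function with a minimizer and an oracle such that, almost surely, the inexact answers have upper density at most $1/(n+1)$ and*

$$f(p_k)-f^*\ge(4n)^{-4\sqrt{2k}}\quad\text{for infinitely many }k.$$

*Proof.* Give stage $2m$ exactly $m+1$ calls and the odd stages none, so that $N_m=m(m+1)/2$. Draw the indices $i_s$ uniformly and independently of each other and of the algorithm's random seed.

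Let $X_m\in[0,m+1]$ be the number of charged calls in stage $2m$. The seed and $i_0,\dots,i_{2m-1}$ determine all queries and answers of that stage. The conditional expectation of $X_m$ given these data is therefore at most $(m+1)/(n+1)$. Since $\sum_m(m+1)^2/N_{m+1}^2<\infty$, the strong law for martingale differences gives

$$\limsup_{m\to\infty}\frac{X_0+\dots+X_m}{N_{m+1}}\le\frac1{n+1}\quad\text{almost surely}.$$

As $N_{m+1}/N_m\to1$, the density bound follows.

Given the seed and $i_0,\dots,i_{2m}$, the hypothesis of Lemma 4.2(iii) holds for $s=2m+1$ and $p=p_{N_{m+1}}$ with probability at least $n/(n+1)$. Almost surely it holds for infinitely many $m$. For these $m$, the first inequality in (4.3) holds at $k=N_{m+1}$, and $m+1\le\sqrt{2k}$.

By Fubini's theorem, some fixed sequence of indices has both properties for almost every seed. □
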